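\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{Exact Maximum Inner Product Search without a Gap Condition,\\ Beyond Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pham's CEOs index solves maximum inner product search (MIPS) exactly when the best point leads all others by a normalized gap $\alpha$. It uses $n^{\Theta(1/\alpha^2)}$ space. In high dimensions the gap of a typical query can tend to zero, and then neither CEOs nor hashing saves much over a linear scan.

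We remove the gap condition for almost all queries. For \emph{any} $n$ points in $\R^d$ with spread $\Phi$, and any fixed $\delta>0$, we build an index of size about $n^{1+\delta}$ that always returns the exact answer. Its expected time on a random query direction is about $n^{1-\eta}$, where $\eta=L^{-o(1)}$ and $L=\max\{d/\ln n,\log_2\Phi\}$. Hashing gives $\eta=O(L^{-1/2})$ even on random data. When $d$ and $\log\Phi$ are polylogarithmic, our speedup is $2^{(\log n)^{1-o(1)}}$.

For a fixed query in any dimension we obtain $\eta=\sqrt\beta\,\alpha^{o(1)}$, where $\beta$ is the gap divided by the range of the bulk of the scores. The main tool is a lookup table that evaluates a batch of real polynomials at a common point while reading far fewer numbers than they have coefficients.
\end{abstract}

\section{Introduction}

Given a set $\mX\subset\R^d$ of $n$ points and a query $q\in\R^d$, MIPS asks for a point $x\in\mX$ with the largest \emph{score} $x^\top q$. The usual guarantees for sublinear search in high dimensions ask the winner to lead by a fixed fraction of the vector norms. However, scores are often much smaller than norms. For random unit vectors and a random unit query, all scores are $O(\sqrt{\ln n/d})$. This paper studies the following question.

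\medskip
\emph{With an index of size $n^{1+\delta}$, how much of the linear scan can exact MIPS avoid when the gap is tiny compared with the norms, or when no gap is promised?}
\medskip

Throughout, $0<\delta\le1/2$ is fixed and hidden constants may depend on it. We write query times as $n^{1-\eta}$, so a larger $\eta$ is better. We first recall what the two closest methods give.

\subsection{Concomitants of extreme order statistics}

CEOs~\cite{Pham} projects the data and the query on $D$ Gaussian directions. It ranks the points using only the $2s_0$ directions on which the query is most extreme. For a unit query with winner $x$, let
\[
\alpha_y=\frac{x^\top q-y^\top q}{\sqrt{\|x\|^2-(x^\top q)^2}+\sqrt{\|y\|^2-(y^\top q)^2}},\qquad \alpha=\min_{y\ne x}\alpha_y .
\]
The main theorem of~\cite{Pham} states that $x$ is ranked first with probability at least $1-1/n$ if $D=n^{1/c}$ and $\alpha^2>c/s_0$. Tabulating the answers takes about $n^{2/\alpha^2}$ space. To stay within $n^{1+\delta}$ space one can split $\mX$ into small parts and index each of them. This gives $\eta=\Theta(\alpha^2)$. As Pham notes, the theorem does not cover queries whose scores are all close together.

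\subsection{Locality-sensitive hashing and filtering}

Andoni, Laarhoven, Razenshteyn and Waingarten~\cite{ALRW} determined the time--space trade-off of hashing; see also~\cite{BDGL,Christiani}. Their hard instance consists of random points and a query that has correlation $\alpha$ with one of them. On it, the trade-off is
\begin{equation}\label{eq:alrw}
\sqrt{1-\eta}+\alpha\sqrt\delta=\sqrt{1-\alpha^2},
\end{equation}
and they prove that this is optimal in their list-of-points model. Thus $\eta=\Theta(\alpha)$ for small $\alpha$. Function inversion improves the constants near linear space~\cite{McCauley,DGYZ}, but not this order. If the query is independent of the random data, then $\alpha=O(\sqrt{\ln n/d})$. The speedup $n^\eta$ is then bounded by a constant as soon as $d\ge\ln^3n$.

\subsection{Our contribution}

The \emph{spread} $\Phi$ of $\mX$ is the ratio of its largest to its smallest pairwise distance. For $w$-bit integer coordinates, $\log\Phi=O(w+\log d)$. Put
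\[
L=\max\{16,\ d/\ln n,\ \log_2\Phi\},\qquad \lambda(x)=\sqrt{\ln x\,\ln\ln x}.
\]
\begin{enumerate}
\item \textbf{No gap condition (Theorem~\ref{thm:main}).} For every data set we give an index that is exact on every query. On a random query direction it achieves $\eta=e^{-O(\lambda(L))}=L^{-o(1)}$ in expectation. The data may be clustered at many scales and may have unequal norms.
\item \textbf{A fixed query (Theorem~\ref{thm:fixed}).} Suppose that the data lie in the unit ball and that the winner leads the $\lceil\sqrt n\rceil$-th best point by $\alpha$. Suppose also that this lead is at least a $\beta$ fraction of the range of the bulk of the scores. We find the winner with probability at least $1-1/n$, with $\eta=\sqrt\beta\,\alpha^{o(1)}$, in any dimension. On the hard instance of~\eqref{eq:alrw}, $\beta=1$.
\item \textbf{Batched lookups (Lemma~\ref{lem:linear}).} Both results use a table that returns a batch of real inner products of length $K$ by reading little more than one number per inner product. Its addresses have only $K^{o(1)}$ bits.
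\end{enumerate}

\begin{table}[h]
\centering
\caption{The saving exponent $\eta$ with $n^{1+\delta}$ space.}
\medskip
\begin{tabular}{lll}
\toprule
Method & Random query & Planted correlation $\alpha$\\
\midrule
CEOs~\cite{Pham} & $O(1/L)$ on random data & $\Theta(\alpha^2)$\\
Hashing~\cite{ALRW} & $O(1/\sqrt L)$ on random data & $\Theta(\alpha)$\\
This paper & $L^{-o(1)}$ on all data & $\alpha^{o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

Our improvement concerns small gaps and small indexes. We do not reduce the space needed for the very fast queries of CEOs, and hashing remains preferable when the gap is large.

\section{Preliminaries}

We work in the real RAM. The notation $\tO$ hides factors polynomial in $\ln n$ and in the parameter of the statement ($\Lambda$, $L$ or $1/\alpha$). For $x\ge16$ and $a\ge1$ we have
\begin{equation}\label{eq:lambda}
1\le\ln\ln x\le\lambda(x)\le\ln x,\qquad \lambda(x^a)\le\sqrt{a(1+\ln a)}\;\lambda(x).
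\end{equation}

\subsection{Gaussian vectors}

Let $g$ be a standard Gaussian vector. Every $1$-Lipschitz function $f$ satisfies $\Pr[f(g)\ge\mathbf{E}f(g)+t]\le e^{-t^2/2}$. Applying Cauchy--Schwarz to the density of $g+a$ gives, for every measurable set $A$,
\begin{equation}\label{eq:shift}
\Pr[g+a\in A]\le e^{\|a\|^2/2}\sqrt{\Pr[g\in A]}.
\end{equation}
We also use the Johnson--Lindenstrauss bound~\cite{JL}. If $R\in\R^{D\times d}$ has independent $N(0,1)$ entries, $\|x\|,\|y\|\le1$ and $0<\epsilon<1$, then
\begin{equation}\label{eq:jl}
\Pr\big[\,|(Rx)^\top(Ry)/D-x^\top y|>\epsilon\,\big]\le4e^{-\Omega(\epsilon^2D)}.
\end{equation}

For $0<\zeta<1$ let $B=\lceil2/\zeta^2\rceil$. Let $\rd_\zeta(g)$ be a vector nearest to $g/\zeta$ among those with entries in $\{-B,\dots,B\}$.

\begin{lemma}\label{lem:round}
If $g$ has dimension at most $D$, then $\Pr\big[\|g-\zeta\rd_\zeta(g)\|>3\zeta\sqrt D\big]\le e^{-\zeta^2D/2}$.
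\end{lemma}
\begin{proof}
The distance from $g$ to the cube with sides $[-B\zeta,B\zeta]$ is $1$-Lipschitz. Its mean square is at most $D\,\mathbf{E}[g_1^4]/(B\zeta)^2\le\zeta^2D$. So it exceeds $2\zeta\sqrt D$ with probability at most $e^{-\zeta^2D/2}$. Rounding inside the cube adds at most $\zeta\sqrt D/2$.
\end{proof}

\subsection{Matching vectors}

\begin{lemma}[Grolmusz~\cite{Grolmusz}; see also~\cite{DG}]\label{lem:mv}
For every $K\ge16$ one can construct explicit vectors $a_1,b_1,\dots,a_K,b_K\in\Z_6^m$, with $m=e^{O(\lambda(K))}$, such that $a_i^\top b_i=0$ and $a_j^\top b_i\in\{1,3,4\}$ for $j\ne i$.
\end{lemma}

By appending a coordinate, we may assume that every $a_i$ ends in $0$ and every $b_i$ ends in $1$. Call the last coordinate $\omega_m$ of $\omega\in\Z_2^m$ its \emph{side}. Adding $b_i$ modulo $2$ changes the side. For $z\in\F_3^K$ define the sketch
\[
\sk_\omega(z)=\sum_{j=1}^K z_j\,(-1)^{\omega^\top a_j}\,(1,a_j)\ \in\ \F_3^{m+1}.
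\]
The next lemma restates the two-server retrieval scheme of Dvir and Gopi~\cite{DG}.

\begin{lemma}\label{lem:dg}
There are values $y_{i,\omega}(z)\in\F_3$, determined by $i$, $\omega$ and $\sk_\omega(z)$, such that $y_{i,\omega+b_i}(z)=y_{i,\omega}(z)+z_i$ whenever $\omega$ has side $0$.
\end{lemma}
\begin{proof}
The sketch determines $\phi_\omega=\sum_jz_j(-1)^{\omega^\top a_j}(1-a_j^\top b_i)\in\F_3$. Modulo $3$, the product $(1+(-1)^t)(1-t)$ equals $2$ for $t=0$ and equals $0$ for $t=1,3,4$. Hence $\phi_\omega+\phi_{\omega+b_i}=2z_i(-1)^{\omega^\top a_i}$. Put $y_{i,\omega}=(-1)^{\omega_m+\omega^\top a_i}\phi_\omega$. If $\omega_m=0$, then $y_{i,\omega+b_i}-y_{i,\omega}=-2z_i=z_i$.
\end{proof}

\section{Theory of Batched Table Lookups}

\subsection{Linear forms}

We identify $\F_3$ with $\{-1,0,1\}$. We write $[\ell]$ for the real number in $\{-1,0,1\}$ that represents $\ell\in\F_3$.

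\begin{lemma}\label{lem:linear}
Let $K\ge16$ and $1/K\le\gamma\le1$. There are integers $N,S$ with $NK\le S$ and $\ln S\le e^{O(\lambda(K))}$, a linear map $\cE:\R^{N\times K}\to\R^S$, and matrices $\cD_z\in\{0,1\}^{N\times S}$, such that
\[
\cD_z\,\cE(W)=Wz\qquad\text{for all }W\in\R^{N\times K}\text{ and }z\in\{-1,0,1\}^K .
\]
Each $\cD_z$ has at most $(1+\gamma)N$ nonzero columns, and its nonzero entries can be listed in time $NK^{O(1)}$. The map $\cE$ can be built in time $S^{O(1)}$.
\end{lemma}

The idea is that each row of $W$ owns a small table, addressed by a few sketches of $z$. A row cannot recover $z_i$ from its sketches, so it hands masked copies of $z_i$ to other rows that can compute them. A few shared tables move these contributions back to the right row, and the masks average out.

\begin{proof}
Choose $r,h=O(\log K)$, with $h$ a multiple of $6$, such that
\begin{equation}\label{eq:rh}
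K3^{-r}\le\gamma/2,\qquad Kr(h+1)2^{-0.08h}\le\gamma/2 .
\end{equation}

\textbf{Rows and cubes.} A row $J$ consists of an array $(\omega_{\mu,p})_{\mu\le r,\,p\le h}$ of elements of $\Z_2^m$ and an offset $o\in\F_3^r$. Thus $N=2^{mrh}3^r$. Let $\one_J\in\R^N$ be the unit vector of $J$. Let $w_\mu(J)\subseteq\{1,\dots,h\}$ be the set of $p$ for which $\omega_{\mu,p}$ has side $1$.

The \emph{$(i,\mu)$-cube} of $J$ consists of the $2^h$ rows obtained by adding $b_i$ to some of $\omega_{\mu,1},\dots,\omega_{\mu,h}$. For fixed $(i,\mu)$ these cubes partition the rows. Within a cube, $J'$ is determined by $w_\mu(J')$. Define the \emph{mask} $\pi=\pi^{J,i}(z)\in\F_3^r$ by
\[
\pi_\mu=o_\mu+\sum_{p\in w_\mu(J)}y_{i,\omega_{\mu,p}}(z).
\]

\textbf{Tables.} Each table has a fixed vector in $\{0,1\}^N$ and an address that depends on $z$. There are three kinds.
\begin{itemize}
\item The \emph{own table} of a row $J$ has vector $\one_J$. Its address consists of the $rh$ sketches $\sk_{\omega_{\mu,p}}(z)$.
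\item Each $(i,\mu)$-cube has a \emph{shared table} for every $0\le\kappa\le h$ and every $P\subseteq\{1,\dots,h\}$ with $|P|\le h/3$. Its vector indicates the rows $J'$ of the cube with $|w_\mu(J')|=\kappa$ and $P\subseteq w_\mu(J')$. Its address consists of $z_i$ and the $rh$ values $y_{i,\omega}(z)$ for the entries $\omega$ of one fixed row of the cube. By Lemma~\ref{lem:dg}, the address determines these values for every row of the cube.
\item The \emph{correction table} of a pair $(J,i)$ has vector $\one_J$ and address $z_i$.
\end{itemize}
Own and shared tables are always active. The correction table of $(J,i)$ is active only when $\pi^{J,i}(z)=0$.

The $S$ coordinates are the pairs (table, address). The column of $\cD_z$ at such a pair is the vector of the table if the table is active and $z$ produces that address. Otherwise the column is zero.

Since $\sum_{j\le h/3}\binom hj\le2^{0.92h}$, \eqref{eq:rh} shows that there are at most $\gamma N/2$ shared tables. Because of the offsets, exactly $NK3^{-r}\le\gamma N/2$ correction tables are active for each $z$. This proves the bound on nonzero columns. Each row occurs in the vectors of $K^{O(1)}$ tables and each address takes $K^{O(1)}$ time, which gives the listing time. The correction tables show $S\ge NK$, and $\ln S=O(mrh)=e^{O(\lambda(K))}$.

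\textbf{Contents.} By linearity it suffices to fill the tables when $W$ has a single entry $1$, at $(J,i)$. So we must write $[z_i]\one_J$ as a combination of the vectors of the active tables, in which each coefficient is a function of that table's address.

For $c\in\F_3^r$ let $\ell_c=z_i+c^\top\pi$, where $\pi=\pi^{J,i}(z)$. If $\pi\ne0$, then $\ell_c$ takes each value of $\F_3$ equally often, so $\sum_c[\ell_c]=0$. If $\pi=0$, this sum is $3^r[z_i]$. Separating the term $c=0$ gives
\begin{equation}\label{eq:unmask}
[z_i]=-\sum_{c\ne0}[\ell_c]+\begin{cases}3^r[z_i]&\text{if }\pi=0,\\0&\text{otherwise.}\end{cases}
\end{equation}
The correction table supplies the last term. It remains to represent $[\ell_c]\one_J$ for each $c\ne0$.

Pick $\mu$ with $c_\mu\ne0$, and put $w=w_\mu(J)$. For $J'$ in the $(i,\mu)$-cube of $J$, write $\omega'$ for its array, $w'=w_\mu(J')$ and $f=|w\setminus w'|$. The address of the own table of $J'$ determines $\pi_{\mu'}$ for all $\mu'\ne\mu$. By Lemma~\ref{lem:dg} it also determines
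\[
o_\mu+\sum_{p\in w}y_{i,\omega'_{\mu,p}}(z)=\pi_\mu-fz_i .
\]
If $f\equiv-c_\mu\pmod3$, then $c_\mu(\pi_\mu-fz_i)=c_\mu\pi_\mu+z_i$. In that case the address determines $\ell_c$.

Define $A\in\R^N$ to be zero except on the rows $J'$ of this cube with $|w'|=|w|$. On those rows set
\[
A(J')=\prod_{\substack{1\le j\le h/2\\ j\not\equiv-c_\mu\ (\mathrm{mod}\ 3)}}\Big(1-\frac fj\Big).
\]
The product has $h/3$ factors, and $f$ is an affine function of the indicator vector of $w'$. Hence $A$ is a fixed linear combination of the vectors of the cube's shared tables. The address of each of these tables determines $\ell_c$.

Clearly $A(J)=1$. If $J'\ne J$ and $|w'|=|w|$, then $1\le f\le h/2$. So $A(J')\ne0$ forces $f\equiv-c_\mu\pmod 3$. Therefore
\[
[\ell_c]\one_J=[\ell_c]A-\sum_{J'\ne J}[\ell_c]A(J')\one_{J'}
\]
has the required form. All the coefficients are explicit and can be tabulated in time $S^{O(1)}$.
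\end{proof}

\subsection{Multilinear forms}

The identity of Lemma~\ref{lem:linear} is exact and linear, so we can take its tensor power.

\begin{lemma}\label{lem:tensor}
With the parameters of Lemma~\ref{lem:linear}, any $N^k$ real $k$-linear forms on $(\R^K)^k$ can be preprocessed in time and space $S^{O(k)}$. Given $z^1,\dots,z^k\in\{-1,0,1\}^K$, all their values can then be computed in time $(1+\gamma)^kN^k(kK)^{O(1)}$.
\end{lemma}
\begin{proof}
The coefficients form a tensor $W\in(\R^{N\times K})^{\otimes k}$. Store $\cE^{\otimes k}(W)$. The required values are $(\cD_{z^1}\otimes\dots\otimes\cD_{z^k})\,\cE^{\otimes k}(W)$. Read the subarray indexed by the nonzero columns, and apply the $k$ factors one axis at a time, as in Yates's algorithm. Every axis has length at most $(1+\gamma)N$ throughout, and each factor has $NK^{O(1)}$ nonzero entries.
\end{proof}

\subsection{A filter for large scores}

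We now combine these lookups with the Chebyshev amplification used for offline search in~\cite{Valiant,ACW}.

\begin{lemma}\label{lem:filter}
Let $C$ be a sufficiently large constant. Let $\Lambda\ge16$, $1/\Lambda\le\beta\le1$ and $\eta=\sqrt\beta\,e^{-C\lambda(\Lambda)}$. Suppose we are given reals $a<b$ and at most $n$ vectors $u\in\R^D$, where $D\le\Lambda\ln n$. In time and space $\tO(n^{1+\delta})$ we can build a deterministic index with the following property.

For every $v\in\Z^D$ with $\|v\|_\infty\le\Lambda$, it lists all $u$ with $u^\top v\ge b+\beta(b-a)$. It takes time $\tO(n^{1-\eta}+n^{2\eta}F)$, where $F$ is the number of $u$ with $u^\top v\notin[a,b]$.
\end{lemma}
\begin{proof}
If $n^\eta<4$, scan the vectors. Otherwise put $s=\lceil n^{2\eta}\rceil$, $j=\lceil2\eta\ln n/\sqrt\beta\rceil$ and $k=2j$, so that
\begin{equation}\label{eq:k}
4\eta\ln n\le k\sqrt\beta\le6\eta\ln n .
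\end{equation}
Let $T_j$ be the Chebyshev polynomial and let $p(x)=T_j\big((2x-a-b)/(b-a)\big)^2$. Then $p\ge0$ everywhere and $p\le1$ on $[a,b]$. For $x\ge b+\beta(b-a)$,
\[
p(x)\ge T_j(1+2\beta)^2\ge\tfrac14(1+2\sqrt\beta)^{2j}\ge\tfrac14e^{k\sqrt\beta}\ge\tfrac14n^{4\eta}>s .
\]
Split the vectors into chunks of size at most $s$. For each chunk evaluate $P(v)=\sum_up(u^\top v)$, and scan the chunk if $P(v)>s$. No required vector is missed, and at most $F$ chunks are scanned. It remains to evaluate the polynomials $P$.

Make them homogeneous of degree $k$ by adding a coordinate equal to $1$. Put $\gamma=\beta/324$, and split the coordinates into $k_1=\lceil\gamma k\rceil$ nearly equal blocks. The \emph{pattern} of a monomial is the sorted sequence of the $k$ blocks containing its variables. The number of patterns is
\[
\Pi=\binom{k+k_1-1}{k_1-1}\le\big(e(1+1/\gamma)\big)^{\gamma k}.
\]
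By $\ln(1+x)\le\sqrt x$ and~\eqref{eq:k},
\begin{equation}\label{eq:overhead}
\Pi\,(1+\gamma)^k\le e^{3\sqrt\gamma\,k}\le n^\eta .
\end{equation}

The monomials of one pattern make up a $k$-linear form evaluated at $k$ blocks of $v$. Write each coordinate of $v$ as a sum of $\lfloor\Lambda\rfloor$ numbers from $\{-1,0,1\}$. By~\eqref{eq:k}, a block has $O(\Lambda^2e^{C\lambda(\Lambda)})$ coordinates. So we obtain $k$-linear forms on vectors in $\{-1,0,1\}^K$, where, after padding, $1/\gamma\le K\le\Lambda^{C+O(1)}$. By~\eqref{eq:lambda} and~\eqref{eq:k},
\[
k\ln S\le6\ln n\cdot\exp\Big(\big(O(\sqrt{C\ln C})-C\big)\lambda(\Lambda)\Big).
\]
For large $C$, the quantity $S^k$ is therefore at most an arbitrarily small fixed power of $n$, and $\eta\le1/6$.

For each pattern, apply Lemma~\ref{lem:tensor} to the chunks in batches of $N^k$, padding the last batch with zero forms. Since $N^kK^k\le S^k$ and $\Pi\le e^k$, computing the coefficients and the tables takes $\tO(nS^{O(k)})=\tO(n^{1+\delta})$ time and space. By~\eqref{eq:overhead}, all the values $P(v)$ are computed in time $\tO((n/s+N^k)n^\eta)=\tO(n^{1-\eta})$.
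\end{proof}

\section{Efficient Algorithms for Exact MIPS}

The filter is useful only when the winner stands out from most points, which may fail for $\mX$ as a whole. We will split $\mX$ into groups and find the exact winner of each. In some groups the filter applies, and in the others we can discard whole clusters.

Let $\eta=e^{-\Theta(\lambda(L))}$ be the exponent of Lemma~\ref{lem:filter} for $\beta=1/4$ and $\Lambda=L^{C'}$, where $C'$ is a large absolute constant. We may assume $n^\eta\ge4$, since otherwise a scan suffices. Taking $C$ large then ensures that $n$ is large and $L\le n^{0.01}$. For a small absolute constant $c_0>0$, set
\[
M=\lceil n^{c_0/\ln L}\rceil,\qquad\theta=\sqrt{\ln M},\qquad D=\lceil L\ln n\rceil\ge d .
\]
Let $\kappa$ be the least power of two that is at least $9\sqrt D/\theta$. Then $\kappa=O(\sqrt{L\ln L/c_0})$. We choose $c_0$ small enough that
\begin{equation}\label{eq:M}
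M^{\log_2\kappa+\log_2L+4}\le n^{1/4}.
\end{equation}

\subsection{Separated sets have few near-winners}

\begin{lemma}\label{lem:near}
Let $G$ consist of $M$ points in a ball of radius $\rho$, at pairwise distances at least $\rho'$. Call $x\in G$ a \emph{near-winner} if
\[
x^\top q>\max_{y\in G}y^\top q-\frac{\theta\rho'^2}{4\rho}.
\]
For $q\sim N(0,I_d)$, the expected number of near-winners is at most $M^{5/8}$.
\end{lemma}
\begin{proof}
Translate and scale so that the ball is the unit ball. Let $E_x$ be the set of queries for which $x$ is a near-winner. For $q\in E_x$ put $q'=q+\theta x/2$. For every $y\ne x$ in $G$,
\[
\Big(x^\top q'-\tfrac\theta4\|x\|^2\Big)-\Big(y^\top q'-\tfrac\theta4\|y\|^2\Big)=(x-y)^\top q+\tfrac\theta4\|x-y\|^2>0 .
\]
So $q'$ determines $x$, and the sets $E_x+\theta x/2$ are disjoint. By~\eqref{eq:shift} and Cauchy--Schwarz,
\[
\sum_x\Pr[q\in E_x]\le e^{\theta^2/8}\sum_x\sqrt{\Pr[q\in E_x+\theta x/2]}\le M^{1/8}\sqrt M.\qedhere
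\]
\end{proof}

\subsection{Grouping an arbitrary data set}

We use two kinds of groups.
\begin{itemize}
\item A \emph{flat group} consists of $M$ points in a ball of some radius $\rho$, at pairwise distances at least $\rho/2$.
\item A \emph{clustered group} is a union of $M$ disjoint clusters of $M$ points each. Every cluster contains a center and lies within distance $r$ of it. The centers lie in a ball of radius $\rho$ and have pairwise distances at least $\rho'$, where $\rho'^2/\rho=\kappa r$.
\end{itemize}

\begin{lemma}\label{lem:group}
In polynomial time, $\mX$ can be partitioned into flat groups, clustered groups, and fewer than $\sqrt n$ leftover points.
\end{lemma}
\begin{proof}
It suffices to find one group in any $Y\subseteq\mX$ with $|Y|\ge\sqrt n$, and then remove it and repeat.

Take a smallest closed ball that is centered at a remaining point of $Y$ and contains at least $M$ remaining points. Remove $M$ of them, including the center, as a cluster. Repeating this gives $\lfloor|Y|/M\rfloor$ clusters. Their radii fall into at most $L+2$ dyadic ranges. Let $(r/2,r]$ be a most common range, and let $Z$ be the set of centers of the corresponding clusters. Then $|Z|>n^{1/4}$, because $M$ and $L$ are at most $n^{0.01}$ when $c_0$ is small.

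Let $f(\rho)$ be the largest number of points of $Z$ in a closed ball of radius $\rho$ centered in $Z$. All of $Z$ was still present when the first of these clusters was removed. By minimality of that cluster, $f(r/2)<M$. Now consider the radii
\[
\tfrac r2,\ r,\ 2r,\ \dots,\ 2\kappa r,\qquad\text{followed by}\qquad \kappa r\,2^{2^i}\quad(1\le i\le\lceil\log_2L\rceil).
\]
The last radius is at least $r\Phi$, which is at least the diameter of $\mX$. So $f$ equals $|Z|$ there. The list has at most $\log_2\kappa+\log_2L+3$ steps. By~\eqref{eq:M}, two consecutive radii $\rho'<\rho$ satisfy $f(\rho)\ge Mf(\rho')$.

In a ball attaining $f(\rho)$, choose a maximal subset of $Z$ with pairwise distances greater than $\rho'$. The balls of radius $\rho'$ around its points cover the $f(\rho)$ points, so it has at least $M$ points. Keep $M$ of them. If $\rho'=\rho/2$, they form a flat group. Otherwise $\rho'^2/\rho=\kappa r$, and their clusters form a clustered group.
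\end{proof}

\subsection{MIPS without a gap condition}

Put $t=\theta/32$ and $\zeta=t/(12\sqrt D)$. For a point $x$ in a flat group whose ball has center $z$ and radius $\rho$, let $u_x=(x-z)/\rho$. Algorithm~\ref{alg} uses one filter for all flat groups together. The rounded query has entries of size $O(\zeta^{-2})=O(L\ln L)$, so the choice $\Lambda=L^{C'}$ meets the requirements of Lemma~\ref{lem:filter}.

\begin{algorithm}[t]
\caption{Gap-free exact MIPS}\label{alg}
\begin{algorithmic}[1]
\Function{Indexing}{$\mX$}
\State Partition $\mX$ by Lemma~\ref{lem:group}
\State Build the filter on all vectors $\zeta u_x$, with $[a,b]=[-t/2,t/2]$ and $\beta=1/4$
\EndFunction
\Procedure{Querying}{$q$}
\State Compute $v=\rd_\zeta(q)$; if $\|q-\zeta v\|>t/4$, scan $\mX$ and return the winner
\State Run the filter on $v$ and score the listed points
\State Scan every flat group that has no listed point with $u_x^\top q\ge t$
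\State In each clustered group, score the centers, and scan each cluster whose center scores within $r\|q\|$ of the best center
\State Scan the leftover points and return the best point seen
\EndProcedure
\end{algorithmic}
\end{algorithm}

\textbf{Correctness.} Suppose the rounding test passes. Since $\|u_x\|\le1$, we have $|\zeta u_x^\top v-u_x^\top q|\le t/4$. The filter threshold is $3t/4$, so every point with $u_x^\top q\ge t$ is listed. If a flat group contains such a point, its winner is listed. Otherwise the group is scanned. In a clustered group, all points of a discarded cluster score less than the best center. Hence the output is exact for every $q$.

\textbf{Complexity.} Let $q\sim N(0,I_d)$. We bound each source of work.
\begin{enumerate}
\item By Lemma~\ref{lem:round}, the rounding test fails with probability at most $e^{-t^2/288}$.
\item When the test passes, each point counted by $F$ has $|u_x^\top q|>t/4$. The expected number of such points is at most $2ne^{-t^2/32}$.
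\item In a flat group, the near-winners are the points with $u_x^\top q>\max_yu_y^\top q-2t$. If the group is scanned, this maximum is less than $t$. Then each of its $M$ points is a near-winner or has $u_x^\top q\le-t$. By Lemma~\ref{lem:near} and Markov's inequality, this has probability at most $M^{-3/8}+e^{-t^2/2}$.
\item Except with probability $e^{-D/2}\le1/n$, we have $\|q\|\le2\sqrt D$. Then $r\|q\|<\theta\kappa r/4=\theta\rho'^2/(4\rho)$, so the center of every scanned cluster is a near-winner among the centers. By Lemma~\ref{lem:near}, we score in expectation at most $M+M^{13/8}+M^2/n$ of the $M^2$ points of a clustered group.
\end{enumerate}
Since $t^2=\Theta(\ln M)$, linearity of expectation bounds the expected time by
\[
\tO\big(n^{1-\eta}+n^{1+2\eta}M^{-\Omega(1)}+\sqrt n\big).
\]
No independence between groups is needed. Finally, $M\ge n^{c_0/\ln L}$, while $\eta\le(\ln L)^{-C}$ by~\eqref{eq:lambda}. For large $C$ the factor $M^{-\Omega(1)}$ is therefore at most $n^{-3\eta}$. This proves our main result.

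\begin{theorem}\label{thm:main}
Fix $0<\delta\le1/2$. Let $\mX\subset\R^d$ be any set of $n$ distinct points, with spread $\Phi$, and let $L=\max\{16,\,d/\ln n,\,\log_2\Phi\}$. In polynomial time one can build a deterministic index of size $\tO(n^{1+\delta})$ that returns an exact maximum inner product point for every query. For $q\sim N(0,I_d)$ its expected query time is $\tO(n^{1-\eta})$, where
\[
\eta=\exp\big(-O(\sqrt{\ln L\,\ln\ln L})\big).
\]
\end{theorem}

A uniformly random unit query is handled by multiplying it by an independent length with the $\chi_d$ distribution. By Markov's inequality, all but an $n^{-\eta/2}$ fraction of the Gaussian queries take time $\tO(n^{1-\eta/2})$. If $d$ and $\log\Phi$ are polylogarithmic in $n$, the expected time is $n/2^{(\log n)^{1-o(1)}}$.

\subsection{MIPS for a fixed query in any dimension}

Now let $\mX$ lie in the unit ball and fix any unit query $q$. Write its scores as $\tau_1\ge\dots\ge\tau_n$, and put $\nu=\lceil\sqrt n\rceil$. For $0<\alpha\le1/16$ and $\alpha\le\beta\le1$, consider the condition
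\begin{equation}\label{eq:cond}
\tau_1-\tau_\nu\ \ge\ \max\{\alpha,\ \beta(\tau_\nu-\tau_{n-\nu})\}.
\end{equation}
It allows the leading $\nu-1$ scores to be arbitrarily close to each other.

\begin{theorem}\label{thm:fixed}
Given $\alpha$ and $\beta$, one can build a randomized index in time and space $\tO(dn+n^{1+\delta})$ with the following guarantee. For each query satisfying~\eqref{eq:cond}, it returns an exact maximum inner product point with probability at least $1-1/n$. The query time is $\tO(dn^{1-\eta})$, where $\eta=\sqrt\beta\,e^{-O(\lambda(1/\alpha))}$.
\end{theorem}
\begin{proof}
Let $R\in\R^{D\times d}$ be Gaussian, with $D=\lceil C_1\alpha^{-2}\ln n\rceil$ for a large constant $C_1$. Put $\zeta=\alpha/200$ and $\epsilon=\alpha/20$. Define $u_y=\zeta Ry/D$ and $v=\rd_\zeta(Rq)$. The vector $Rq$ is standard Gaussian. By~\eqref{eq:jl} and Lemma~\ref{lem:round}, with probability at least $1-1/n$ every $y\in\mX$ satisfies $\|Ry\|\le2\sqrt D$ and
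\[
|u_y^\top v-y^\top q|\le\alpha/100+6\zeta\le\epsilon .
\]

Build one filter for each pair $a<b$ of multiples of $\epsilon$ in $[-2,2]$, with parameters $\beta/2$ and $\Lambda=O(\alpha^{-2})$. At query time, run all $O(\alpha^{-2})$ filters, stopping each at the time bound for $F=2\nu$. That bound is $\tO(n^{1-\eta})$ because $\eta\le1/6$. Return the listed point with the largest true score.

One of the filters has $b\in[\tau_\nu+\epsilon,\tau_\nu+2\epsilon]$ and $a\in[\tau_{n-\nu}-2\epsilon,\tau_{n-\nu}-\epsilon]$. For it $F\le2\nu$, so it finishes. Let $\Delta=\tau_1-\tau_\nu$ and let $x$ be a winner. By~\eqref{eq:cond},
\[
u_x^\top v-b\ge\Delta-3\epsilon\ge0.85\Delta,\qquad b-a\le\Delta/\beta+4\epsilon\le1.2\Delta/\beta .
\]
Thus $u_x^\top v\ge b+(\beta/2)(b-a)$, and $x$ is listed.
\end{proof}

\textbf{Comparison with CEOs.} Suppose the data are unit vectors and $|\tau_2|\le1/2$. If every $\alpha_y$ is at least $\alpha$, then $\tau_1-\tau_2\ge\sqrt3\,\alpha/2$. So~\eqref{eq:cond} holds with both parameters equal to $\min\{\alpha/3,1/16\}$. Under Pham's hypothesis we then get $\eta\ge\alpha^{1/2+o(1)}$, against $\Theta(\alpha^2)$. The bound improves to $\alpha^{o(1)}$ when the gap is comparable with the range of the bulk.

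\textbf{Comparison with hashing.} Take the hard instance of~\eqref{eq:alrw}, with a small fixed correlation $\alpha$ and $d=\omega(\log n)$. With high probability all scores but one are $o(1)$. Condition~\eqref{eq:cond} then holds with gap $\alpha/2$ and $\beta=1$. We obtain $\eta=\alpha^{o(1)}$, whereas list-of-points structures are limited to $O(\alpha)$.

\section{Related Work}

Hashing for MIPS goes back to Shrivastava and Li~\cite{SL}, and Falconn++~\cite{Falconn} combines it with CEOs. Ahle et al.~\cite{APRS} study how both hashing and offline methods behave when the scores are small. All these guarantees depend on a gap or an approximation factor.

Detecting a large inner product by summing polynomials over chunks of points is due to Valiant~\cite{Valiant}. It was developed further by Karppa, Kaski and Kohonen~\cite{KKK} and by Alman, Chan and Williams~\cite{ACW}. Those algorithms are offline: they use fast matrix multiplication on many queries at once. We take our polynomials from this line of work and replace the matrix product by Lemma~\ref{lem:linear}, which serves a single query. Alman and Vassilevska Williams~\cite{AVW} recently gave a data structure for the entries of a thin matrix product, when both factors are known in advance. For an unknown vector, direct tabulation saves logarithmic factors~\cite{Williams}. Larsen and Williams~\cite{LW} save more over the Boolean semiring, which does not support the cancellations needed here.

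Lemma~\ref{lem:linear} builds on several known ideas. The sketches are those of Dvir and Gopi~\cite{DG}. The polynomial $A$ is of Frankl--Wilson type~\cite{FW}. Using a low-rank matrix to cancel side information comes from index coding~\cite{BBJK}, and Lubetzky and Stav~\cite{LS} showed that the choice of field matters greatly there. Our division into own and shared tables was suggested by the side and central wires in OpenAI's network for integer multiplication~\cite{OpenAI}, which also plays one characteristic against another. Lemma~\ref{lem:near} is a Gaussian shift argument of the kind used for Sudakov-type inequalities~\cite{LT}, and Lemma~\ref{lem:group} uses standard ball growing.

\section{Conclusions}

Exact MIPS on arbitrary data does not need a gap condition for almost all query directions. With $n^{1+\delta}$ space, the saving exponent decays more slowly than any power of $1/L$. For a fixed query, the gap relative to the norms also enters only subpolynomially, once the gap relative to the range of the scores is fixed.

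The results are asymptotic and their constants are large, so we make no claim of practical speed. Theorem~\ref{thm:main} does not bound the time of a worst-case query. We also leave open whether $n^{o(1/\alpha^2)}$ space can support the query time $n^{1/c}$ of CEOs for every $c>1$.

\end{document}
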